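# The Least Curvature of a Latent Space: Dimension, Actuation, and Lyapunov Exponents

Claude

*Autonomous unpublished manuscript*

## Abstract

The Prediction, Consistency, Curvature (PCC) framework trains a representation so that its latent dynamics is nearly affine. We ask how small its curvature loss can be. Take a smooth, controllable and observable system on a closed manifold, with actions of amplitude $\beta$. Consider all deterministic $n$-dimensional latent models with zero prediction and consistency losses, bounded encoder distortion, and state Jacobians of norm at most $L$, where $L$ exceeds an explicit threshold. For large $n$ and small $\beta$, we prove that the least curvature loss is $e^{-\gamma n}+\beta^{\alpha}$, up to arbitrarily small errors in the exponents. Both exponents are determined by the moment Lyapunov function $\mathcal L$ of the uncontrolled system, which we assume exists and is positive: **1)** $\gamma=2\log L-\mathcal L(2)$, and **2)** $\alpha$ is the largest number in $(0,2]$ with $\mathcal L(2+\alpha)\le 2\log L$. Extra latent dimensions therefore reduce the loss exponentially until $n\approx(\alpha/\gamma)\log(1/\beta)$, where it reaches a floor. Weighted delay coordinates attain both exponents. We also show that the amortized curvature loss can be exponentially smaller than the loss it replaces.

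## 1 Introduction

A common way to control a system from images is to encode the observations, fit a latent dynamics, and plan with a locally-linear control (LLC) algorithm such as iLQR (Watter et al., 2015; Banijamali et al., 2018). Levine et al. (2020) bound the suboptimality of this procedure by three losses: prediction, consistency, and curvature. The last one, $R_{\mathrm{LLC}}$, is the mean squared error of the first-order Taylor expansion of the latent dynamics under a Gaussian perturbation.

For a noiseless system, every embedding of the state admits a latent dynamics and a decoder for which the first two losses vanish. Curvature is the term that chooses among these embeddings. This raises a basic question: **how much curvature can a representation remove, and how many latent dimensions does it take?** Results on linear embeddings say when the curvature can be exactly zero. They do not give its minimum when it cannot.

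We answer the question for weakly actuated systems with sensitive dependence on the initial state. With $n$ latent dimensions and action amplitude $\beta$, the least loss is

$$R_n(\beta)=e^{-(\gamma+o(1))n}+\beta^{\alpha+o(1)}.$$

We make four contributions. (1) We prove that no encoder beats the rate $e^{-\gamma n}$, even when the actions have no effect. (2) We prove that actions create a floor $\beta^\alpha$ in every dimension. Its exponent increases with the allowed size of the latent Jacobian and then saturates at $2$. (3) We construct one family of models that attains both exponents. (4) We show that the amortized curvature loss does not obey the same law.

## 2 Problem Formulation

We study the noiseless system $x_{t+1}=f(x_t,\beta u_t)$. Observations lie on a compact connected $C^\infty$ manifold $\mathcal X\subset\mathbb R^{n_x}$ without boundary, with dimension $d$, geodesic distance $\operatorname{dist}$, and normalized volume $\mu$. Actions lie in $\mathcal U=[-1,1]^{n_u}$, and $\beta\ge0$ is their amplitude. The map $f:\mathcal X\times\mathbb R^{n_u}\to\mathcal X$ is $C^\infty$, and the drift $g=f(\cdot,0)$ is a diffeomorphism. We write $f_u=f(\cdot,\beta u)$. An unsubscripted $\nabla$ applied to a map on $\mathcal X$ is the derivative in $x$, and $\|\cdot\|$ is the operator norm.

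An *exact model* of dimension $n$ is a pair of $C^1$ maps $E:\mathcal X\to\mathbb R^n$ and $F:\mathbb R^n\times\mathbb R^{n_u}\to\mathbb R^n$ such that

$$F(E(x),u)=E(f_u(x))\qquad(x\in\mathcal X,\ u\in\mathcal U),\tag{1}$$

$$K^{-1}\operatorname{dist}(x,x')\le|E(x)-E(x')|\le K\operatorname{dist}(x,x'),\qquad\|\nabla_zF\|\le L.\tag{2}$$

With the decoder $E^{-1}$, condition (1) says that the prediction and consistency losses are zero. The *distortion* $K$ fixes the latent scale, which the PCC loss leaves free. The *gain* $L$ bounds the state matrices passed to the controller. Section 4 shows that the problem degenerates without such a bound.

Sample $x\sim\mu$ and $u$ uniformly, and put $y=(E(x),u)$. For a fixed $\delta>0$ and $\epsilon\sim\mathcal N(0,\delta^2I)$, the curvature loss in the performance bound of Levine et al. (2020, Lemma 4) is

$$R_{\mathrm{LLC}}(E,F)=\mathbb E_{x,u,\epsilon}\big|F(y+\epsilon)-F(y)-\nabla F(y)\epsilon\big|^2 .$$

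Our object is

$$R_n(\beta)=\inf\{R_{\mathrm{LLC}}(E,F):(E,F)\text{ is an exact model of dimension }n\}.\tag{MIN-CUR}$$

We use four assumptions.

**(A1) Sensitivity.** The moment Lyapunov function (Benzi et al., 1985)

$$\mathcal L(q)=\lim_{k\to\infty}\frac1k\log\int\|\nabla g^k\|^q\,d\mu$$

exists for $q\in[2,4]$, and $\mathcal L(2)>0$. This does not require chaos, as Section 6 shows.

**(A2) Controllability.** Let $\Gamma(x,v)$ be the state reached from $x$ by applying $f(\cdot,v_1),\dots,f(\cdot,v_m)$. For some $m$, the derivative $\nabla_v\Gamma(x,0)$ is onto for every $x$.

**(A3) Observability.** For some $m$ and some $C^\infty$ function $h:\mathcal X\to\mathbb R$, the map $(h,h\circ g,\dots,h\circ g^{m-1})$ is an embedding. We use the same $m$ as in (A2). By Takens (1981), such an $h$ exists if $g$ has finitely many periodic points of period at most $2d+1$ and their multipliers are simple and different from $1$. This holds for generic $g$.

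**(A4) Gain.** We have $L>L_0$, where

$$L_0=\lim_{k\to\infty}\ \sup_x\Big(\|\nabla g^k(x)\|\max\{1,|\det\nabla g^k(x)|^{-1/2}\}\Big)^{1/k}.$$

The limit exists by submultiplicativity. If $g$ preserves volume or $d=1$, then $L_0=\lim_k\|\nabla g^k\|_\infty^{1/k}$. In those cases (A4) is essentially necessary, because iterating (1) at $u=0$ gives $\|\nabla g^k\|\le K^2L^k$.

The function $\mathcal L$ is convex and continuous. It is strictly increasing because $\mathcal L(q)/q$ is positive and nondecreasing. Since $\mathcal L(2)\le2\log L_0$, the following exponents are positive:

$$\gamma=2\log L-\mathcal L(2),\qquad\alpha=\max\{a\in[0,2]:\mathcal L(2+a)\le2\log L\}.\tag{3}$$

**Notation.** Put $\rho=e^{\mathcal L(2)/2}$ and $\theta=(L_0+L)/2$, so that $1<\rho<\theta<L$. Write $[\phi]=(\int\|\nabla\phi\|^2d\mu)^{1/2}$. By (A4) and a change of variables,

$$\|\nabla g^k\|_\infty\le C\theta^k,\qquad[\phi\circ g^k]\le C\theta^k[\phi].\tag{4}$$

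Constants $c,C>0$ may depend on the system, on $K,L,\delta$, and on fixed auxiliary parameters. They never depend on $n$, $\beta$, $k$, or the model.

## 3 Least Curvature: A Dynamics Perspective

This section proves the lower bound under (A1), (A2) and (A4). We first show that a model with low curvature is close to a single linear model at the level of Jacobians. We then identify two obstructions to such a linear model, one from the dimension and one from the actions. An *encoder* means a $C^1$ map satisfying the first condition in (2).

### 3.1 From Curvature to a Linear Residual

For an encoder $E$ and matrices $A,B$, define $\kappa\ge0$ by

$$\kappa^2=\mathbb E_u[E\circ f_u-AE]^2+\mathbb E_{x,u}\|\nabla_u(E\circ f_u)-B\|^2.\tag{5}$$

This is the mean squared Jacobian error of the linear model $z'=Az+Bu$. Lemma 1 (proved in Appendix A.1) bounds it with a constant that is independent of $n$.

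**Lemma 1.** *For every exact model there are $A,B$ with $\|A\|\le L$ and $\kappa^2\le C\,R_{\mathrm{LLC}}(E,F)$.*

This is the only place where the lower bound uses (1). The remaining lemmas hold for arbitrary $(E,A,B)$ with $\|A\|\le L$.

### 3.2 Curvature Forced by the Dimension

If $E\circ g=AE$, the Cayley–Hamilton theorem gives a linear relation among $E,E\circ g,\dots,E\circ g^n$. The main technical step is that no such relation holds even approximately. By (A1), $[E\circ g^j]=\rho^{j+o(j)}$. Lemma 2 (Appendix A.3) says that cancellation among these iterates saves only a subexponential factor.

**Lemma 2.** *Let $\eta>0$. For all large $J$, every encoder $E$ of any dimension, and all real $c_0,\dots,c_J$,*

$$\Big[\sum_{j=0}^Jc_j\,E\circ g^j\Big]\ge e^{-\eta J}\max_j|c_j|\rho^j .$$

To get the sharp rate, we apply this to the Blaschke product formed from the eigenvalues of $A/L$, in place of the characteristic polynomial (Appendix A.4).

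**Lemma 3.** *Let $\eta>0$. For all large $n$, every encoder $E:\mathcal X\to\mathbb R^n$ and every $A$ with $\|A\|\le L$ satisfy*

$$[E\circ g-AE]\ge e^{-\eta n}(\rho/L)^n.$$

### 3.3 Curvature Forced by the Actions

A controllable system can move its state by about $\beta$ in any direction. A small $\kappa$ then forces $\nabla E$ to be nearly constant at scale $\beta$. The same holds for $\nabla(E\circ g^k)$, with the error multiplied by $L^k$. But a bounded function cannot keep a nearly constant gradient much larger than $1/\beta$ over a distance $\beta$. Part (c) of Lemma 4 (Appendix A.5) makes this precise.

**Lemma 4.** *For all small $\beta>0$, every encoder $E$, and all $A,B$ with $\|A\|\le L$:*

*(a) $\kappa\ge c\beta$;*

*(b) $[E\circ g-AE]\le C\kappa$;*

*(c) $\int\big(\|\nabla g^k\|-C/\beta\big)_+^2\,d\mu\le CL^{2k}\kappa^2$ for every $k\ge0$.*

Optimizing (c) over $k$ is a large-deviation problem, and its solution is the exponent $\alpha$. Together with Lemmas 1 and 3, this gives the lower bound (Appendix A.6).

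**Theorem 1.** *Assume (A1), (A2) and (A4). For every $K\ge1$ and $\eta>0$ there are $c,n_0,\beta_0>0$ such that*

$$R_n(\beta)\ge c\big(e^{-(\gamma+\eta)n}+\beta^{\alpha+\eta}\big)\qquad\text{for all }n\ge n_0,\ 0\le\beta\le\beta_0 .$$

## 4 Instantiating an Optimal Model

### 4.1 Weighted Delay Coordinates

Take $L_1$ slightly below $L$ and $h$ as in (A3). Define

$$E=\big(L_1^{-k}\,h\circ g^k\big)_{k=0}^{n-1},\qquad Az=L_1(z_1,\dots,z_{n-1},0).\tag{6}$$

Under the drift, every coordinate except the last evolves linearly. The nonlinearity is thus confined to a coordinate of weight $L_1^{1-n}$. The gain bound limits how fast the weights can fall. Without it, at $\beta=0$, we could take $n=m+1$ and send the last weight, and hence the loss, to zero.

Theorem 2 (Appendix B) shows that this encoder also attains the floor created by the actions.

**Theorem 2.** *Assume (A1), (A3) and (A4). There is $K_0$, depending only on the system and $L$, with the following property. For $K\ge K_0$ and $0<\eta<\alpha$ there are $C,n_0,\beta_0>0$ such that*

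$$R_n(\beta)\le C\big(e^{-(\gamma-\eta)n}+\beta^{\alpha-\eta}\big)\qquad\text{for all }n\ge n_0,\ 0\le\beta\le\beta_0 .$$

*The bound is attained by an exact model with the encoder (6).*

Combining the two theorems answers our question.

**Corollary 1.** *Assume (A1)–(A4) and $K\ge K_0$. Then $R_n(0)^{1/n}\to e^{-\gamma}$. If $\beta\to0$ and $n/\log(1/\beta)\to t\in(0,\infty]$, then*

$$\frac{\log R_n(\beta)}{\log\beta}\longrightarrow\min\{\gamma t,\alpha\}.$$

The floor is therefore reached at the dimension $n_*=(\alpha/\gamma)\log(1/\beta)$. Neither exponent depends on $K$, on $\delta$, or on how the actions enter the system.

### 4.2 The Amortized Curvature Loss

To avoid differentiating through Jacobians, Levine et al. (2020) also train with learned matrix-valued functions $\hat A,\hat B$ in their place. With $\bar y=y+\epsilon$, this loss is

$$R_{\mathrm{Amor}}=\mathbb E\big|F(\bar y)-F(y)-\hat A(\bar y)\epsilon_z-\hat B(\bar y)\epsilon_u\big|^2 .$$

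**Corollary 2.** *With constant $\hat A,\hat B$, the models of Theorem 2 satisfy $R_{\mathrm{Amor}}\le C(e^{\eta n}L^{-2n}+\beta^2)$.*

No Lyapunov exponent appears in this bound. At $\beta=0$, the least amortized loss is below $R_n(0)$ by a factor of at least $e^{\mathcal L(2)n-o(n)}$. When $\alpha<2$, its floor is also lower by a power of $\beta$. A guarantee stated for $R_{\mathrm{LLC}}$ therefore cannot be transferred to $R_{\mathrm{Amor}}$ by a constant-factor comparison.

## 5 Relation to Previous Work

**Curvature of latent dynamics.** The loss $R_{\mathrm{LLC}}$ is due to Levine et al. (2020), and Shu et al. (2020) use it in a decoder-free model. Both bound control performance in terms of the loss. Das et al. (2026, Proposition 4.2) bound the Hessian of the induced dynamics from above for a given encoder, using its conditioning and second derivatives. Wang et al. (2026) penalize the bending of latent trajectories, which is a different quantity. We know of no earlier determination of the least curvature over all encoders.

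**Linear embeddings.** Liu et al. (2023) give topological obstructions to exact linear embeddings, and Shang et al. (2026) characterize when controlled systems have them. Heeg and Worthmann (2026) prove that an exact linear lifting containing the state coordinates forces a suitably controllable system to be affine. They also observe that adding observables can reduce the drift error while an input-dependent error remains. That observation is the closest precursor of our two-term law.

On dependence on the dimension, Abuduweili et al. (2026) give polynomial upper bounds under an assumed approximation rate. Sakata et al. (2026) prove convergence of spectral residuals. These works measure errors in function values, whereas curvature forces control of Jacobians. For that stronger error we obtain lower bounds over all encoders, with matching upper bounds.

**Borrowed tools.** Delay coordinates go back to Takens (1981) and are standard in Koopman modeling (Kamb et al., 2018). The geometric weighting in (6) is the device behind the shift model of Rota (1960). Resolvent estimates for contractions through Blaschke products appear in Davies and Simon (2006) and Szehr (2013). The rescaling argument in Lemma 5 is an elementary form of that of Yomdin (1987). Integrating by parts in the actions is a finite-dimensional version of an idea from Malliavin calculus (Bismut, 1984).

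## 6 Examples

We compute the exponents for two systems. Both satisfy (A3) by Takens' theorem.

**Overdamped inverted pendulum.** Let $g$ be the time-$\lambda$ map of $\dot x=\sin x$ on the circle, and let $f(x,v)=g(x)+v$. Then

$$(g^k)'(x)=\big(e^{-k\lambda}\cos^2(x/2)+e^{k\lambda}\sin^2(x/2)\big)^{-1}.$$

This is a peak of height $e^{k\lambda}$ and width about $e^{-k\lambda}$ at the upright position. Integration gives $\mathcal L(q)=(q-1)\lambda$. Thus (A1) holds although almost every orbit comes to rest.

**Cat map with one actuator.** On the two-torus, let $f(x,v)=(2x_1+x_2,\ x_1+x_2+v)$ and $\lambda=\log\frac{3+\sqrt5}2$. Assumption (A2) holds with two steps.

| System | $\mathcal L(q)$ | $L_0$ | $\gamma$ | $\alpha$ | $\alpha=2$ when |
|---|---|---|---|---|---|
| Pendulum | $(q-1)\lambda$ | $e^\lambda$ | $2\log L-\lambda$ | $\min\{2,\gamma/\lambda\}$ | $L\ge e^{3\lambda/2}$ |
| Cat map | $q\lambda$ | $e^\lambda$ | $2\log L-2\lambda$ | $\min\{2,\gamma/\lambda\}$ | $L\ge e^{2\lambda}$ |

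Below the saturation threshold, both systems have $n_*=\lambda^{-1}\log(1/\beta)$, whatever the gain. This is the number of steps the instability needs to amplify one action to unit size.

## 7 Conclusion

The least curvature of an exact latent model is governed by the moments of the sensitivity of the uncontrolled system. The second moment sets the benefit of each extra dimension. The moment whose growth matches $L^2$, capped at the fourth, sets the floor.

Our results determine exponents and leave subexponential factors open. They assume small actions, a closed state manifold, and the existence of the limit in (A1). They also concern exact deterministic models: the linear part of our construction has zero curvature if a one-step error of order $L_1^{-n}+\beta$ is tolerated. The corresponding law for noisy systems with stochastic encoders remains open.

## A Technical Proofs of Section 3

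We write $\mathbb B(x,t)$ for a geodesic ball. Geodesic and Euclidean distances on $\mathcal X$ are comparable. To compare derivatives at different points, we extend them by zero on the normal spaces and regard them as matrices with $n_x$ columns.

For small $\beta$, every $f_u$ is a diffeomorphism within $C\beta$ of $g$ in $C^1$. Changing variables by $f_u$ therefore costs a bounded factor. Lemmas 2–4 involve only derivatives of $E$, so in their proofs we translate $E$ to have $\|E\|_\infty\le K\operatorname{diam}\mathcal X$.

### A.1 Proof of Lemma 1

For $y\in E(\mathcal X)\times\mathcal U$, let $T_y$ be the first-order Taylor polynomial of $F$ at $y$. Put $\nu_y=\mathcal N(y,\delta^2I)$ and $R(y)=\int|F-T_y|^2d\nu_y$. Choose $y_0$ with $R(y_0)\le R_{\mathrm{LLC}}$, and set $(A,B)=\nabla F(y_0)$. Then $\|A\|\le L$.

Let $y\ne y_0$. We have $|y-y_0|\le\Delta:=K\operatorname{diam}\mathcal X+2\sqrt{n_u}$. On the half-space $H=\{w:\langle w-y_0,y-y_0\rangle\ge0\}$, it follows that $d\nu_y/d\nu_{y_0}\ge e^{-\Delta^2/2\delta^2}$. Also, $\nu_{y_0}(H)=\frac12$, and $\nu_{y_0}$ conditioned on $H$ has covariance at least $(1-2/\pi)\delta^2I$. Since $T_y-T_{y_0}$ is affine,

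$$\tfrac12\big(1-\tfrac2\pi\big)\delta^2\|\nabla F(y)-\nabla F(y_0)\|^2\le\int_H|T_y-T_{y_0}|^2d\nu_{y_0}\le2e^{\Delta^2/2\delta^2}R(y)+2R(y_0).$$

Averaging gives $\mathbb E\|\nabla F(y)-(A,B)\|^2\le CR_{\mathrm{LLC}}$. Differentiating (1) gives

$$\nabla(E\circ f_u-AE)=(\nabla_zF-A)\nabla E,\qquad\nabla_u(E\circ f_u)=\nabla_uF.$$

Since $\|\nabla E\|\le K$, the lemma follows. ∎

### A.2 Two Auxiliary Lemmas

The first lemma finds, at each point, the length scale on which the first $k$ iterates of $g$ vary.

**Lemma 5.** *For every $\xi>0$ there are $c,C,M>0$ and measurable radii $t_k(x)\in[cM^{-k},1]$, smaller than half the injectivity radius, with the following properties. Write $\mathbb B_x=\mathbb B(x,t_k(x))$.*

*(i) On $\mathbb B_x$, $\|\nabla^jg^k\|\le Ce^{\xi k}t_k(x)^{-j}$ for $j=1,2$.*

*(ii) For some $i\le k$, the mean of $\operatorname{dist}(g^iy,g^iy')$ over $y,y'\in\mathbb B_x$ is at least $ce^{-\xi k}$.*

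*(iii) For $q\in[2,4]$, $\int t_k^{-q}\,d\mu\le C_qe^{(\mathcal L(q)+5\xi)k}$.*

**Proof.** Extend $g$ to a smooth compactly supported map of $\mathbb R^{n_x}$, with derivative bounded by $M\ge1$. Fix an integer $s\ge2$ with $(2M)^{4d/s}\le e^\xi$, and then a small $\varepsilon_0>0$. Let $t_k(x)$ be the largest $t\le\varepsilon_0$ such that

$$\operatorname{dist}(g^iy,g^ix)\le\varepsilon_0\qquad\text{for all }y\in\mathbb B(x,t),\ 0\le i\le k.$$

This function is upper semicontinuous and at least $\varepsilon_0M^{-k}$.

Fix $x$ and put $t=t_k(x)$. On the unit ball of $T_x\mathcal X$, define

$$\psi_i(v)=\varepsilon_0^{-1}\big(g^i(\exp_x tv)-g^ix\big),\qquad S_i=\max\{1,\|\nabla^s\psi_i\|_\infty\}.$$

For $i\le k$ we have $|\psi_i|\le1$. The Landau–Kolmogorov interpolation inequality on the ball gives $\|\nabla^j\psi_i\|_\infty\le C_sS_i^{j/s}$ for $j\le s$.

Now $\psi_{i+1}=G_i\circ\psi_i$, where $G_i(w)=\varepsilon_0^{-1}(g(g^ix+\varepsilon_0w)-g^{i+1}x)$. This map has $\|\nabla G_i\|\le M$ and $\|\nabla^jG_i\|\le C_s\varepsilon_0$ for $2\le j\le s$. In each term of the chain rule for $\nabla^s\psi_{i+1}$, the orders of the derivatives of $\psi_i$ add up to $s$. Hence

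$$S_{i+1}\le(M+C_s\varepsilon_0)S_i\le2MS_i$$

once $\varepsilon_0$ is small. Since $S_0\le C_s$, the first two derivatives of every $\psi_i$ with $i\le k$ are bounded by $D_k:=C_s(2M)^{2k/s}$. Undoing the rescaling gives (i).

By maximality of $t$, there are $i\le k$ and $y$ in the closure of $\mathbb B_x$ with $\operatorname{dist}(g^iy,g^ix)=\varepsilon_0$. (If $t=\varepsilon_0$, take $i=0$.) Thus $|\psi_i(v)-\psi_i(0)|\ge c$ for some $|v|\le1$. Consider the points of the unit ball within $c/(4D_k)$ of $0$, and those within $c/(4D_k)$ of $v$. Each set has volume at least $c'D_k^{-d}$, and their images are at least $c/2$ apart. So the mean in (ii) is at least $c''D_k^{-2d}$, which proves (ii) by the choice of $s$.

By the $L^1$ Poincaré inequality, the mean in (ii) is at most $Ct$ times the mean of $\|\nabla g^i\|$ on $\mathbb B_x$. Therefore

$$t_k^{-1}\le Ce^{\xi k}\max_{i\le k}\mathsf M\|\nabla g^i\|,$$

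where $\mathsf M$ is the Hardy–Littlewood maximal operator. Its boundedness on $L^q$ gives $\int t_k^{-q}\le Ce^{4\xi k}\sum_{i\le k}\int\|\nabla g^i\|^q$. Now (A1) gives (iii). ∎

The second lemma constructs a linear measurement that detects one iterate, is small on earlier iterates, and stays bounded on later ones.

**Lemma 6.** *There are integers $N_k\le k$ with $N_k=k-o(k)$, and linear maps $\ell_k$ from $C^1(\mathcal X,\mathbb R^n)$ to Hilbert spaces, such that for all $\phi$ and all encoders $E$,*

$$\|\ell_k\phi\|\le2\|\phi\|_\infty,\qquad\|\ell_k\phi\|\le\rho^{-k}e^{o(k)}[\phi],\qquad\|\ell_k(E\circ g^{N_k})\|\ge e^{-o(k)}.$$

*The integers $N_k$ and the terms $o(k)$ do not depend on $n$, $\phi$ or $E$.*

**Proof.** Fix $\xi>0$. Classify points by the least index $i$ in Lemma 5(ii) and by the dyadic interval containing $t_k$. There are $O(k^2)$ classes. By (A1), one class $Y$, with index $N$ and $t\le t_k<2t$, satisfies $\int_Y\|\nabla g^k\|^2d\mu\ge c\rho^{2k}e^{-\xi k}$. Lemma 5(i) then gives

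$$\mu(Y)\,t^{-2}\ge c\rho^{2k}e^{-3\xi k}.$$

Take a maximal $4t$-separated subset of $Y$. The balls $\mathbb B_x$ around its points are disjoint. The concentric balls of radius $4t$ cover $Y$, so the union $\Omega$ of these $\mathbb B_x$ has $\mu(\Omega)\ge c\mu(Y)$.

On each of these balls, let $\ell\phi$ be $\phi$ minus its mean over that ball. Regard $\ell\phi$ as an element of $L^2(\Omega,\mu/\mu(\Omega);\mathbb R^n)$. The first inequality is immediate. Apply the Poincaré inequality to each coordinate and use $\|\nabla\phi\|_{\mathrm F}^2\le d\|\nabla\phi\|^2$ to get

$$\|\ell\phi\|\le Ct\,\mu(\Omega)^{-1/2}[\phi]\le C\rho^{-k}e^{2\xi k}[\phi].$$

A variance is half the mean squared distance between two independent samples. So Lemma 5(ii) and (2) give $\|\ell(E\circ g^N)\|\ge ce^{-\xi k}$.

Since $[E\circ g^N]\le C\rho^Ne^{\xi k}$, the last two bounds imply $(k-N)\log\rho\le4\xi k+C$. Finally, let $\xi=\xi(k)$ tend to zero so slowly that the logarithms of the constants are $o(k)$. ∎

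### A.3 Proof of Lemma 2

Suppose the inequality fails for infinitely many $J$, with $E$ and $(c_j)$ depending on $J$. Write $\Phi=\sum_jc_jE\circ g^j$, and set $c_j=0$ outside $[0,J]$. Fix $\sigma\in(0,1)$ with

$$3\sigma\le\log\rho,\qquad\sigma(2+4\log L)\le\eta/4.$$

**Step 1: localize the coefficients.** Let $j_0$ maximize $|c_j|\rho^je^{\sigma(2J-j)^2/(2J)}$, and normalize $c_{j_0}=1$. Then $\max_j|c_j|\rho^j\le e^{2\sigma J}\rho^{j_0}$, so

$$[\Phi]\le e^{-(\eta-2\sigma)J}\rho^{j_0}.\tag{7}$$

Put $\hat\rho=\rho e^{-\sigma(2-j_0/J)}$, which lies in $[e^\sigma,\rho e^{-\sigma}]$, and put $p_j=\hat\rho^{\,j}c_{j_0+j}$. Expanding the square in the definition of $j_0$ gives

$$p_0=1,\qquad|p_j|\le e^{-\sigma j^2/(2J)}.\tag{8}$$

**Step 2: localize the iterates.** Apply Lemma 6 with $k=j_0+\lceil2\sigma J\rceil$, and write $\ell=\ell_k$ and $N=N_k$. For large $J$ we have $\sigma J\le N-j_0\le3\sigma J$. Define

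$$a_j=\hat\rho^{\,j}\,\ell(E\circ g^{N-j})\quad(j\le N),\qquad a_j=0\quad(j>N).$$

For $j<0$, the first bound in Lemma 6 gives $\|a_j\|\le C\hat\rho^{\,j}$. For $0\le j\le N$, the second bound and (A1) give $\|a_j\|\le e^{o(J)}(\hat\rho/\rho)^j$, uniformly in $j$. With the third bound, we obtain

$$\|a_0\|\ge e^{-o(J)},\qquad\|a_j\|\le e^{o(J)}e^{-\sigma|j|}.\tag{9}$$

**Step 3: the convolution is exponentially small.** Let $\omega_l=\sum_jp_ja_{l-j}$. For $|l|\le\sigma J$,

$$\omega_l=\hat\rho^{\,l}\,\ell\big(\Phi\circ g^{N-j_0-l}\big),\qquad0\le N-j_0-l\le4\sigma J.$$

By Lemma 6, (4) and (7), for large $J$,

$$\|\omega_l\|\le e^{o(J)}\rho^{\sigma J+j_0-k}L^{4\sigma J}e^{-(\eta-2\sigma)J}\le e^{-\eta J/2}.$$

For $|l|>\sigma J$, each of the at most $J+1$ nonzero terms has $|j|\ge|l|/2$ or $|l-j|\ge|l|/2$. So (8) and (9) give $\|\omega_l\|\le e^{o(J)}e^{-\sigma^2|l|/8}$.

Define $P(w)=\sum_jp_je^{jw}$ and $a(w)=\sum_ja_je^{jw}$. The latter takes values in the complexified Hilbert space and is holomorphic for $|\operatorname{Re}w|<\sigma$. With $\tau=\sigma^2/16$, the two bounds on $\omega_l$ give

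$$|P(w)|\,\|a(w)\|=\Big\|\sum_l\omega_le^{lw}\Big\|\le e^{-cJ}\qquad(|\operatorname{Re}w|\le\tau).\tag{10}$$

**Step 4: the product cannot be that small.** Let $S$ be the supremum of $\|a\|$ on the strip $|\operatorname{Re}w|<\sigma/2$. Since $a_0$ is the mean of $a(\mathrm it)$ over $t\in[0,2\pi]$, there is $t_0$ in that interval with $\|a(\mathrm it_0)\|\ge\|a_0\|$. By (9), $\log S=o(J)$. The function $v=\log S-\log\|a\|$ is nonnegative and superharmonic on the strip, and $v(\mathrm it_0)=o(J)$.

Let $\mathbb D_t$ be the disc of radius $\tau$ around $\mathrm it$, and let $\bar v(t)$ be the mean of $v$ on it. Then $\bar v(t_0)=o(J)$.

Suppose $|t-t'|\le\tau/2$. The disc of radius $\tau/2$ around $\mathrm it'$ lies in $\mathbb D_t$, so it contains a point $w$ with $v(w)\le4\bar v(t)$. The disc of radius $2\tau$ around $w$ lies in the strip and contains $\mathbb D_{t'}$. Hence $\bar v(t')\le4v(w)\le16\bar v(t)$. A bounded number of such steps gives $\bar v(t)=o(J)$ uniformly on $[0,2\pi]$. Thus the mean of $\log\|a\|$ on each of these discs is at least $-o(J)$.

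Since $p_0=1$, there is $t_1\in[0,2\pi]$ with $|P(\mathrm it_1)|\ge1$. By subharmonicity, the mean of $\log|P|$ on $\mathbb D_{t_1}$ is nonnegative. The mean of $\log(|P|\,\|a\|)$ there is therefore at least $-o(J)$, which contradicts (10). ∎

### A.4 Proof of Lemma 3

Put $T=A/L$ and $r=E\circ g-AE$. For $|w|<1$, define

$$b(w)=\frac{\det(wI-T)}{\det(I-wT)}=\sum_{j\ge0}b_jw^j,\qquad Q(w)=\frac{\operatorname{adj}(wI-T)}{\det(I-wT)}=\sum_{j\ge0}Q_jw^j .$$

Because $T$ is a real contraction, $b$ is a Blaschke product of degree at most $n$ with real coefficients. Parseval's identity and the argument principle give $\sum b_j^2=1$ and $\sum jb_j^2\le n$. Hence $\sum_{j\le n}b_j^2\ge1/(n+1)$, and some $j\le n$ has $|b_j|\ge1/(n+1)$. With $c_j=b_jL^{-j}$,

$$\max_{j\le n}|c_j|\rho^j\ge\frac{(\rho/L)^n}{n+1}.\tag{11}$$

Next we bound $Q$. The identity

$$|(I-\bar wT)z|^2-|(wI-T)z|^2=(1-|w|^2)(|z|^2-|Tz|^2)$$

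shows that $V=(wI-T)(I-\bar wT)^{-1}$ is a contraction. The product of its singular values is $|b(w)|$, so the smallest is at least $|b(w)|$. Away from the eigenvalues of $T$, we have $Q(w)=b(w)(I-\bar wT)^{-1}V^{-1}$. Therefore $\|Q(w)\|\le(1-|w|)^{-1}$ on the whole disc, and Cauchy's estimate gives $\|Q_j\|\le e(j+1)$.

From $b(w)I=Q(w)(wI-T)$ we get $b_jI=Q_{j-1}-Q_jT$, with $Q_{-1}=0$. Thus

$$\sum_{j\ge0}c_j\,E\circ g^j=\sum_{j\ge0}L^{-j-1}Q_j\,(r\circ g^j).$$

By (4), both series converge in $C^1$, and the right side has seminorm at most $C[r]$.

Choose an integer $C_1\ge1$ with $(\theta/L)^{C_1}\le e^{-\eta}\rho/L$, and put $J=C_1n$. The terms with $j>J$ on the left have total seminorm at most $Ce^{-\eta n}(\rho/L)^n$. Apply Lemma 2 with parameter $\eta/(2C_1)$ to the other terms. By (11),

$$C[r]\ge\Big(\frac{e^{-\eta n/2}}{n+1}-Ce^{-\eta n}\Big)(\rho/L)^n,$$

which proves the lemma for large $n$. ∎

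### A.5 Proof of Lemma 4

**(a)** By (A2), $\partial_{v_i}f(\cdot,0)\not\equiv0$ for some action coordinate $i$. Choose $u$ with $\int\|\nabla_u(E\circ f_u)-B\|^2d\mu\le\kappa^2$. For small $\beta$, the vector field $X=\partial_{v_i}f(\cdot,\beta u)\circ f_u^{-1}$ satisfies $\|X\|_{C^1}\le C$ and $\|X\|_{L^2}\ge c$. With $b=Be_i/\beta$,

$$\|\nabla E\,X-b\|_{L^2}\le C\kappa/\beta .$$

Integrate along the flow of $X$ for a time $T$, and take the $L^2$ norm over starting points. This gives $T|b|\le K\operatorname{diam}\mathcal X+C_T\kappa/\beta$. Since $|\nabla E\,X|\ge|X|/K$,

$$c/K\le|b|+C\kappa/\beta\le K\operatorname{diam}\mathcal X/T+C_T'\kappa/\beta .$$

Fixing a large $T$ proves (a).

**(b)** Let $\mathbf u$ be uniform on $\mathcal U^m$, and put $f_{\mathbf u}=f_{u_m}\circ\dots\circ f_{u_1}=\Gamma(\cdot,\beta\mathbf u)$. Telescoping gives

$$E\circ f_{\mathbf u}-A^mE=\sum_{i=1}^mA^{m-i}(E\circ f_{u_i}-AE)\circ f_{u_{i-1}}\circ\dots\circ f_{u_1},$$

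and hence

$$\mathbb E_{\mathbf u}[E\circ f_{\mathbf u}-A^mE]^2\le C\kappa^2.\tag{12}$$

Let $Z(x,\mathbf u)=\nabla(f_{\mathbf u}^{-1})(f_{\mathbf u}x)$. Then $\nabla E(f_{\mathbf u}x)=\nabla(E\circ f_{\mathbf u})(x)Z(x,\mathbf u)$ and $\|Z(x,\mathbf u)-Z(x,0)\|\le C\beta$. Define $W$ by $W(g^mx)=A^m\nabla E(x)Z(x,0)$. By (12) and (a),

$$\mathbb E_{x,\mathbf u}\|\nabla E(f_{\mathbf u}x)-W(g^mx)\|^2\le C(\kappa^2+\beta^2)\le C\kappa^2 .$$

By (A2), we can complete $\Gamma(x,\cdot)$ to a local diffeomorphism into $\mathcal X\times\mathbb R^{mn_u-d}$, with bounds uniform in $x$. The image of $\beta\mathcal U^m$ contains a product of balls of radius $2c_1\beta$, for some $c_1>0$. So the law of $f_{\mathbf u}x$ dominates $c\beta^{-d}\mu$ on $\mathbb B(g^mx,2c_1\beta)$. Consequently,

$$\beta^{-d}\iint_{\operatorname{dist}(y,y')<2c_1\beta}\|\nabla E(y')-W(y)\|^2\,d\mu(y)\,d\mu(y')\le C\kappa^2.\tag{13}$$

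For $u$ in a fixed neighborhood of $0$, we have $\operatorname{dist}(f_ux,gx)<c_1\beta$ for all $x$. By (5), one such $u$ satisfies $[E\circ f_u-AE]\le C\kappa$. If $y\in\mathbb B(gx,c_1\beta)$, both $gx$ and $f_ux$ lie within $2c_1\beta$ of $y$. Compare $\nabla E(gx)$ and $\nabla E(f_ux)$ with $W(y)$, average over these $y$, and integrate over $x$. By (13),

$$\int\|\nabla E(f_ux)-\nabla E(gx)\|^2d\mu\le C\kappa^2.$$

Since $\|\nabla f_u-\nabla g\|\le C\beta\le C\kappa$, we get $[E\circ f_u-E\circ g]\le C\kappa$. The triangle inequality proves (b).

**(c)** Put $\phi=E\circ g^k$. Telescoping, (4) and (b) give

$$[\phi-A^kE]\le C\kappa\sum_{i<k}L^{k-1-i}\theta^i\le CL^k\kappa .$$

Let $G(x,\mathbf u)=\nabla(\phi\circ f_{\mathbf u})(x)$. Together with (12), this gives $\mathbb E\|G-A^{k+m}\nabla E\|^2\le CL^{2k}\kappa^2$.

Fix a smooth probability density $p$ supported in the interior of $\mathcal U^m$, and set $\bar G(x)=\int G(x,\mathbf u)p(\mathbf u)\,d\mathbf u$. Since $A^{k+m}\nabla E$ does not depend on $\mathbf u$,

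$$\mathbb E\|G-\bar G\|^2\le CL^{2k}\kappa^2.\tag{14}$$

By (A2), $\nabla_x\Gamma=(\nabla_v\Gamma)Y$ near $v=0$, for a smooth matrix field $Y(x,v)$. Hence

$$G=\beta^{-1}\,\nabla_{\mathbf u}(\phi\circ f_{\mathbf u})\,Y(x,\beta\mathbf u).$$

Integrating by parts in $\mathbf u$ gives $\|\bar G\|\le C\|\phi\|_\infty/\beta\le C/\beta$. On the other hand, $\|G\|\ge c\|\nabla g^k(f_{\mathbf u}x)\|$ by (2). Insert both bounds in (14) and change variables by $f_{\mathbf u}$. This proves (c). ∎

### A.6 Proof of Theorem 1

By Lemma 1, it suffices to bound $\kappa^2$ from below by each of the two terms.

Lemma 3 and Lemma 4(b) give $\kappa^2\ge ce^{-(\gamma+\eta)n}$, since $(\rho/L)^2=e^{-\gamma}$. For $\beta=0$, the inequality in Lemma 4(b) is immediate from (5).

Now let $\beta>0$. If $\alpha=2$, Lemma 4(a) gives the second term. Otherwise, choose $q$ with

$$2+\alpha<q<\min\{4,\,2+\alpha+\eta/2\}$$

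at which the convex function $\mathcal L$ is differentiable. Then $\mathcal L(q)>2\log L$ and $\chi:=\mathcal L'(q)>0$. For $0<\xi<\chi$, put

$$Y_k=\{x:e^{(\chi-\xi)k}\le\|\nabla g^k(x)\|\le e^{(\chi+\xi)k}\}.$$

Consider the probability measure proportional to $\|\nabla g^k\|^q\mu$. By Markov's inequality, for small $s>0$, the upper and lower tails outside $Y_k$ have mass at most

$$\exp\big(k\{\mathcal L(q\pm s)-\mathcal L(q)\mp s\chi-s\xi+o(1)\}\big).$$

For a small fixed $s$, both tend to zero. Hence $\int_{Y_k}\|\nabla g^k\|^qd\mu\ge L^{2k}$ for large $k$.

Let $k$ be the least integer with $e^{(\chi-\xi)k}\ge2C/\beta$, where $C$ is the constant in Lemma 4(c). This $k$ is large when $\beta$ is small. Lemma 4(c) gives

$$CL^{2k}\kappa^2\ge\tfrac14\int_{Y_k}\|\nabla g^k\|^2d\mu\ge\tfrac14e^{-(q-2)(\chi+\xi)k}L^{2k}.$$

Thus $\kappa^2\ge c\beta^{(q-2)(\chi+\xi)/(\chi-\xi)}$. For small $\xi$, this is at least $c\beta^{\alpha+\eta}$. ∎

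## B Technical Proofs of Section 4

### B.1 Proof of Theorem 2

Put $q=2+\alpha-\eta$, so that $\mathcal L(q)<2\log L$. Choose $L_1\in[(\theta+L)/2,L)$ and $\xi>0$ with

$$2\log(L/L_1)<\eta,\qquad\mathcal L(q)+9\xi<2\log L_1.\tag{15}$$

Let $n\ge m$, let $E,A$ be as in (6), and write $h_k=h\circ g^k$.

**Distortion.** By (4), $\|\nabla E\|^2\le C\sum_k(\theta/L_1)^{2k}$. By (A3), the first $m$ coordinates alone give $|E(x)-E(x')|\ge cL^{-m}\operatorname{dist}(x,x')$. So $E$ has distortion at most some $K_0$ that is independent of $n$ and $L_1$.

**The latent dynamics.** Let $z'$ denote the first $m$ coordinates of $z$. The first $m$ coordinates of $E$ embed $\mathcal X$ in $\mathbb R^m$. Let $\pi$ be a smooth left inverse of this embedding, defined on a tubular neighborhood of its image. Let $\zeta$ be a smooth cutoff, compactly supported in that neighborhood and equal to $1$ near the image. Let $\varsigma:\mathbb R^{n_u}\to\mathbb R^{n_u}$ be smooth, compactly supported, and equal to the identity near $\mathcal U$. None of these depends on $n$ or $\beta$. Define

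$$r(x,u)=E\big(f(x,\beta\varsigma(u))\big)-AE(x),\qquad\Psi(z,u)=\zeta(z')\,r(\pi(z'),u),$$

and set $F(z,u)=Az+\Psi(z,u)$. Then (1) holds.

The only nonzero coordinate of $E\circ g-AE$ is the last, which equals $L_1^{1-n}h_n$. Since $E$ is $K_0$-Lipschitz,

$$\|r\|_\infty\le C(L_1^{-n}+\beta),\qquad\|\nabla_ur\|_\infty\le C\beta.\tag{16}$$

**Gain.** We have

$$\|\nabla_zF\|\le L_1+C(\theta/L_1)^n+C\sum_{k\ge0}L_1^{-k}\sup_{|v|\le C\beta}\|h_k\circ f(\cdot,v)-h_k\circ g\|_{C^1}.$$

Each term of the series tends to zero with $\beta$ and is at most $C(\theta/L_1)^k$. By dominated convergence, $\|\nabla_zF\|\le L$ for $n\ge n_0$ and $\beta\le\beta_0$. So $(E,F)$ is an exact model.

**Curvature.** The linear part of $F$ has no Taylor remainder, and $\Psi$ depends on only $m+n_u$ variables. Using (16),

$$R_{\mathrm{LLC}}\le8\|\Psi\|_\infty^2+2\delta^2\,\mathbb E\|\nabla\Psi(y)\|_{\mathrm F}^2\le C\Big(\beta^2+L_1^{-2n}\big(1+[h_n]^2\big)+\sup_{u\in\mathcal U}[E\circ f_u-E\circ g]^2\Big).$$

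By (A1) and (15), the middle term is at most $Ce^{-(\gamma-\eta)n}$.

For the last term, fix $u$ and $x$, and put $t=\min\{t_k(gx),t_k(f_ux)\}$, with $t_k$ from Lemma 5. The points $gx$ and $f_ux$ are within $C\beta$ of each other. We have

$$\begin{aligned}\|\nabla(h_k\circ f_u-h_k\circ g)(x)\|&\le C\beta\|\nabla h_k(gx)\|+C\|\nabla h_k(f_ux)-\nabla h_k(gx)\|\\&\le Ce^{2\xi k}\,t^{-1}\min\{1,\beta/t\}.\end{aligned}$$

To get the second line when $C\beta<t$, use the bound $\|\nabla^2h_k\|\le Ce^{2\xi k}t^{-2}$ on $\mathbb B(gx,t)$, which follows from Lemma 5(i). Otherwise, use the first-derivative bound of Lemma 5(i) at both points.

Since $0<q-2\le2$, we have $\min\{1,\beta/t\}^2\le(\beta/t)^{q-2}$. Square the last display, integrate, and apply Lemma 5(iii):

$$[h_k\circ f_u-h_k\circ g]^2\le Ce^{4\xi k}\beta^{q-2}\int t_k^{-q}\,d\mu\le C\beta^{q-2}e^{(\mathcal L(q)+9\xi)k}.$$

Multiply by $L_1^{-2k}$ and sum over $k$. The series converges by (15), so $[E\circ f_u-E\circ g]^2\le C\beta^{\alpha-\eta}$ uniformly in $n$. Since $\beta^2\le\beta^{\alpha-\eta}$, the theorem follows. ∎

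### B.2 Proofs of the Corollaries

Corollary 1 follows by taking logarithms in Theorems 1 and 2 and letting $\eta\to0$.

For Corollary 2, take $\hat A\equiv A$ and $\hat B\equiv0$ in the model above. By (15) and (16),

$$R_{\mathrm{Amor}}=\mathbb E|\Psi(\bar y)-\Psi(y)|^2\le4\|\Psi\|_\infty^2\le C\big(e^{\eta n}L^{-2n}+\beta^2\big).\qquad∎$$
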